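\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}

\usepackage{amsfonts,amssymb,amsopn}
\usepackage{enumitem}

\newsiamremark{remark}{Remark}
\newsiamthm{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\fa}{f^{\mathrm{approx}}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}

\headers{Lower bounds for controlled consensus-based optimization}{}

\title{Lower bounds for controlled consensus-based optimization with an inexact feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Controlled consensus-based optimization (controlled-CBO) adds to the CBO dynamics a feedback $u$ computed from a Galerkin approximation of a Hamilton--Jacobi--Bellman equation, and relies on the particles to remove the approximation error. We bound what the particles can achieve, in continuous time, when $u$ is Lipschitz and stays active with a fixed gain $\beta$ near the minimizer $x^*$. The long-time average of the squared Wasserstein error is at least an explicit multiple of $|u(x^*)|^2$, for every number $N$ of particles and every temperature. Suppose next that the component $u_1$ depends only on $x_1$, satisfies a sign condition and is active in a slab around $x^*$. Then, for $\kappa<3$ and with high probability, the consensus point cannot stay within $\kappa\beta|u_1(x^*)|/(\sigma^2\log N)$ of $x^*$ for more than a logarithmic time, where $\sigma$ is the noise level. The constant $3$ is optimal when each particle may use its own weighted average. Finally, for every $n$-dimensional Galerkin space that contains the isotropic quadratics, we construct a strongly convex objective on $\R^d$, within $C^s$ distance one of a quadratic, for which the time-averaged error is at least $c\,n^{-(s-1)/d}$. Here $c$ does not depend on $d$, $N$ or the temperature, and the bound holds with or without the switch that is meant to disable an inaccurate feedback.
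\end{abstract}

\begin{keywords}
global optimization, consensus-based optimization, Hamilton--Jacobi--Bellman PDEs, Galerkin approximation, lower bounds
\end{keywords}

\begin{MSCcodes}
65K10, 90C56, 60H10, 93E20
\end{MSCcodes}

\section{Introduction}
Particle methods are attractive for minimizing a non-convex function $f:\R^d\to\R$ because they need only its values. Among them, consensus-based optimization (CBO) \cite{pinnau} has an unusually complete convergence theory. Its practical weakness is that a small or badly placed swarm may agree on a point far from the global minimizer $x^*$. A natural remedy is to guide the particles by a vector field $u$ computed in advance. With the anisotropic noise of \cite{cjlz}, this gives the system
\begin{equation}
\label{eq:cbo}
dX_t^i=\big[-\lambda(X_t^i-v_t)+\beta u(X_t^i)\big]dt+\sigma\Diag(X_t^i-v_t)\,dW_t^i,\qquad i=1,\dots,N,
\end{equation}
where $\lambda,\sigma>0$, the $W^i$ are independent Wiener processes in $\R^d$, and the consensus point is
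\begin{equation}
\label{eq:gibbs}
v_t=v_\alpha(\rho_t^N),\qquad v_\alpha(\rho):=\frac{\int x\,e^{-\alpha f(x)}d\rho(x)}{\int e^{-\alpha f(x)}d\rho(x)},\qquad \rho_t^N:=\frac1N\sum_{i=1}^N\delta_{X_t^i}.
\end{equation}
The \emph{mean-field dynamics} is the same equation for one process, with $\rho_t^N$ replaced by its law $\rho_t$. The error is usually measured by $W_2^2(\rho,\delta_{x^*})=\int|x-x^*|^2d\rho(x)$.

For $\beta=0$, consensus formation was analysed in \cite{cctt,cjlz} at the mean-field level, and in \cite{hjk} for finitely many particles with a common noise. If $2\lambda>\sigma^2$, $f$ satisfies a growth condition around $x^*$, and $x^*$ lies in the support of $\rho_0$, the mean-field error decays exponentially to any prescribed level once $\alpha$ is large \cite{fkr}. This theory extends to an additional drift $-\nabla f$ \cite{riedl}, which vanishes at $x^*$. At fixed $\alpha$, upper bounds contain a residual caused by the bias of the consensus point; see, for example, \cite{malo}. Here we take $\beta>0$ and study an error that does not disappear when $\alpha$ and $N$ grow.

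\subsection*{CBO with an approximate optimal feedback}
In the \emph{controlled-CBO} method of Huang, Herty, Kalise and Kantas \cite{hhkk}, the field is $u=-DV/\epsilon$, where $V$ is a Galerkin approximation of the solution of the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}
\label{eq:hjb}
\mu V+\frac1{2\epsilon}|DV|^2=f,\qquad \mu,\epsilon>0.
\end{equation}
They also propose \emph{switched dynamics}, in which the constants $\lambda$ and $\beta$ in \eqref{eq:cbo} are replaced by
\begin{equation}
\label{eq:switch}
\lambda\,\mathbf 1\{f(X_t^i)\ge f(v_t)\}\qquad\text{and}\qquad\beta\,\mathbf 1\{f(X_t^i)\ge\fa(X_t^i)\}.
\end{equation}
Here $\fa$ is the projection of $f$ onto the Galerkin space, and the second switch is a safeguard against an inaccurate feedback. They prove that the unswitched mean-field dynamics is well posed for Lipschitz $u$, and they report squared errors below $10^{-27}$ with quadratic bases and $50$ particles. The convergence of optimal and nearly optimal trajectories of the underlying control problem has since been studied in \cite{hkk1,hkk2}.

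The method rests on a division of labour. A cheap approximation of \eqref{eq:hjb} brings the swarm near $x^*$, and the interaction of the particles is then expected to remove the remaining error. We ask how much of that error the interaction can remove. We know of no earlier lower bound for this question.

\subsection*{Main contributions}
All results concern continuous time, a globally Lipschitz feedback and a fixed gain $\beta$.
\begin{enumerate}
\item If the feedback is active near $x^*$, the time-averaged Wasserstein error has an explicit floor that does not depend on $N$, $\alpha$ or the initial law (\cref{thm:floor}). For $\beta u=-k(x-z)$, active on the ball of radius $|z-x^*|$ about $x^*$, the floor is $k|z-x^*|/(k+\lambda^2/\sigma^2)$. This value is optimal if the consensus points may be chosen freely.
\item The method inherits the curse of dimensionality from the HJB solver, even for strongly convex objectives and with the switches \eqref{eq:switch}. To guarantee a time-averaged error $\delta$ on a $C^s$ class of such objectives, it needs at least $(c/\delta)^{d/(s-1)}$ basis functions, for any basis whose span contains the isotropic quadratics (\cref{cor:curse}).
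\item The consensus point can be more accurate than the swarm, but keeping it so is expensive. Under a coordinatewise condition on $u$, holding it within $\delta$ of $x^*$ beyond a logarithmic time requires $\log N\ge(3-o(1))\beta|u_1(x^*)|/(\sigma^2\delta)$ (\cref{thm:log}). The constant $3$ is optimal for arbitrary individual weighted averages, and it is within a factor $\pi/2$ of optimal for an arbitrary common one (\cref{prop:converse}). In the mean-field dynamics, under further conditions, the error of the consensus point exceeds $c\alpha^{-1/3}$ at arbitrarily late times (\cref{thm:mf}).
\item For the unswitched particle system with a contractive feedback and moderate noise, we identify the limit. Almost surely the swarm either escapes to infinity or converges to the zero of $u$, for every continuous $f$, every finite $\alpha$ and every $N$. We give two conditions that exclude escape (\cref{thm:limit}). Both hold for the Rastrigin benchmark with a quadratic basis and the parameters of \cite{hhkk}.
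\end{enumerate}

The tools are classical. The first bound completes a square as in control problems with control-dependent noise, in particular mean--variance portfolio selection \cite{zhouli}. The second adds the bump-function argument of information-based complexity \cite{novak}. The third uses an exponential test function modelled on the quasi-potential of \cite{fw}, together with a moving barrier that exploits the convex hull of the swarm. The fourth combines variance estimates of the type used in \cite{cctt,cjlz} with a change of measure.

In \cref{sec:galerkin} we construct objectives for which the Galerkin feedback is explicit and misses the minimizer. \Cref{sec:bounds} states the bounds for the dynamics, and \cref{sec:benchmark} evaluates them on the Rastrigin function. The longer proofs are in the appendices.

\section{Error of the Galerkin feedback}
\label{sec:galerkin}
Let $\Omega=[-2,2]^d$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Omega)$. Let $\Phi_n$ be the span of $n$ functions in $C^1(\R^d)$ that are linearly independent on $\Omega$, and let $\fa$ be the orthogonal projection of $f$ onto $\Phi_n$. The algorithm of \cite[Section~2]{hhkk} starts from $u=0$. One step finds $V\in\Phi_n$ with
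\begin{equation}
\label{eq:galerkin}
\Big\langle-\mu V+DV\cdot u+f+\frac\epsilon2|u|^2,\ \phi\Big\rangle=0\qquad\text{for all }\phi\in\Phi_n,
\end{equation}
and replaces $u$ by $-DV/\epsilon$. The discount may be lowered between steps. We call the output after any positive number of steps a \emph{Galerkin feedback}. We take the integrals to be exact, and we regard the output as defined only if the linear systems that produce it are nonsingular.

\begin{assumption}
\label{ass:basis}
The space $\Phi_n$ contains $1,x_1,\dots,x_d$ and $|x|^2$.
\end{assumption}

This holds for the two families used in \cite{hhkk}: the polynomials of total degree at most $M\ge2$, and the hyperbolic cross spanned by the monomials $x^r$ with $\prod_j(r_j+1)\le J+1$, $J\ge2$.

\begin{lemma}
\label{lem:affine}
Let \cref{ass:basis} hold, and suppose that $\fa=q|x-z|^2+q_0$ with $q>0$. Then every Galerkin feedback has the form
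\[
u(x)=-a(x-z),\qquad a\ge a_*:=\sqrt{\mu^2/4+2q/\epsilon}-\mu/2,
\]
where $\mu$ is the initial discount. For the total degree and hyperbolic cross spaces, all the linear systems are nonsingular.
\end{lemma}
\begin{proof}
In \eqref{eq:galerkin} we may replace $f$ by $\fa$. If $u=-a(x-z)$ with $a\ge0$, the residual then vanishes identically for
\[
V=\frac{\epsilon a^+}2|x-z|^2+\frac{q_0}\mu,\qquad a^+=\frac{2q/\epsilon+a^2}{\mu+2a}=a_*+\frac{(a-a_*)^2}{\mu+2a}.
\]
This is Kleinman's iteration \cite{kleinman}. The first claim follows by induction, since lowering $\mu$ increases $a_*$. The operator $\mu+a(x-z)\cdot D$ maps each of the two polynomial spaces into itself. In the monomial basis it is triangular with diagonal entries $\mu+a\sum_jr_j>0$, which proves the second claim.
\end{proof}

For an integer $s\ge2$, let $\|g\|_s$ be the supremum of $|(e\cdot D)^rg(x)|$ over $x\in\R^d$, unit vectors $e$ and $0\le r\le s$.

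\begin{proposition}
\label{prop:fool}
For each $s\ge2$ there is $c_s>0$, independent of $d$ and $n$, with the following property. For every $\Phi_n$ satisfying \cref{ass:basis}, there are $z\in\Omega$ and a smooth $g$ with $\|g\|_s\le1$ such that $f=1+|x-z|^2+g$ satisfies
\[
I\preceq D^2f\preceq3I,\qquad\fa=1+|x-z|^2,\qquad x^*=z-\Delta e_1\in\Omega,\qquad\Delta=c_s\,n^{-(s-1)/d},
\]
and $f>\fa$ on the ball $|x-x^*|\le\Delta$.

If $\Phi_n$ consists of polynomials of degree at most $M$ in $x_1$, there is also such an $f$ with $\Delta=c_s(M+1)^{-(s-1)}$ and with $f>\fa$ on the whole slab $|x_1-x_1^*|\le\Delta$.
\end{proposition}
\begin{proof}
Fix a smooth $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\psi(x)=(1+x_1)\chi(|x|^2)$. Then $\|\psi\|_s\le C_s$ for some $C_s\ge4$ independent of $d$. Let $h=n^{-1/d}$. Since $\lfloor2/h\rfloor^d>n$, the cube $\Omega$ contains $n+1$ disjoint open balls of radius $h$. Call their centres $z_0,\dots,z_n$. Some nonzero combination
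\[
g(x)=\frac{h^s}{C_s}\sum_{l=0}^nt_l\,\psi\Big(\frac{x-z_l}h\Big)
\]
is orthogonal to $\Phi_n$. After scaling and relabelling, $t_0=1=\max_l|t_l|$. Take $z=z_0$. Then $\|g\|_s\le1$, which gives the bounds on $D^2f$, and orthogonality gives the formula for $\fa$.

For $|x-z|\le h/2$ we have $g=C_s^{-1}h^s(1+e_1\cdot(x-z)/h)>0$. Hence $\nabla f$ vanishes at $z-\Delta e_1$, where $\Delta=h^{s-1}/(2C_s)\le h/8$. This proves the first part with $c_s=1/(2C_s)$. For the second part, apply the construction in dimension one to the polynomials of degree at most $M$, and regard $g$ as a function of $x_1$.
\end{proof}

For these objectives the feedback points to $z$ instead of $x^*$, and the safeguard in \eqref{eq:switch} leaves it switched on near $x^*$.

\section{Lower bounds for the controlled-CBO dynamics}
\label{sec:bounds}
From now on $u:\R^d\to\R^d$ is Lipschitz with constant $L_u$, as in \cite[Section~3]{hhkk}. Several of our arguments do not use the form of the weights, so we work with a larger class of dynamics. Filtrations $(\mathcal F_t)$ satisfy the usual conditions.

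\begin{definition}
\label{def:swarm}
A \emph{controlled swarm} is a solution of
\begin{equation}
\label{eq:swarm}
dX_t^i=\big[-\lambda_t^i(X_t^i-v_t^i)+\beta_t^iu(X_t^i)\big]dt+\sigma\Diag(X_t^i-v_t^i)\,dW_t^i,\qquad i=1,\dots,N,
\end{equation}
where $\lambda_t^i\in[0,\lambda]$, $\beta_t^i\in[0,\beta]$ and $v_t^i\in\R^d$ are progressively measurable, and $\E|X_0^i|^2+\E\int_0^T|v_t^i|^2dt<\infty$ for all $T$. The swarm is \emph{averaging} if every $v_t^i$ lies in the convex hull of $X_t^1,\dots,X_t^N$.
\end{definition}

For an averaging swarm, the integrability of $v^i$ follows from that of the initial data by Gr\"onwall's inequality. We always assume square integrable initial data. Every weak solution of \eqref{eq:cbo}--\eqref{eq:gibbs}, with or without the switches \eqref{eq:switch}, is then an averaging swarm. So are the variants with a cooling schedule for $\alpha$, random batches \cite{cjlz} or polarization \cite{polar}. A mean-field solution, for which we require $t\mapsto v_\alpha(\rho_t)$ to be continuous, is a controlled swarm with $N=1$. Our statements apply to every solution, and uniqueness is never used.

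\subsection*{The Wasserstein error}
Put $\theta=\lambda^2/\sigma^2$. To resist the feedback at $x^*$, a particle must keep away from its consensus point, and this distance feeds the noise. The next theorem quantifies the trade-off.

\begin{theorem}
\label{thm:floor}
Consider a controlled swarm such that $\beta_t^i=\beta$ whenever $|X_t^i-x^*|<\varrho$, where $\varrho\in(0,\infty]$. Let $L=\beta\max\{L_u,|u(x^*)|/\varrho\}$.
\begin{enumerate}[label=(\roman*)]
\item For all $t_0\ge0$ and $T>0$,
\begin{equation}
\label{eq:floor}
\frac1T\int_{t_0}^{t_0+T}\E W_2^2(\rho_t^N,\delta_{x^*})\,dt\ge\mathcal E^2\Big(1-\frac6{(\theta+2L)T}\Big),
\end{equation}
where $\mathcal E^2=\beta^2|u(x^*)|^2/[(\theta+L)(\theta+2L)]$.
\item If $\beta u(x)=-k(x-z)$ with $k>0$ and $\varrho\ge|z-x^*|$, then \eqref{eq:floor} holds with $L=k$ and
\[
\mathcal E=\frac k{k+\theta}\,|z-x^*|.
\]
This value is optimal: there is a controlled swarm with $\lambda_t^i\equiv\lambda$ and $\beta_t^i\equiv\beta$ for which $\E W_2^2(\rho_t^N,\delta_{x^*})\to\mathcal E^2$.
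\end{enumerate}
\end{theorem}
\begin{proof}
See \cref{app:floor}.
\end{proof}

The extremal swarm in (ii) uses the location of $x^*$ and need not be averaging. Thus even a rule that knows the answer removes at most the fraction $\theta/(k+\theta)$ of the error of the feedback.

\begin{corollary}
\label{cor:curse}
Let \cref{ass:basis} hold, let $f$ be the first objective of \cref{prop:fool}, and let $u$ be any Galerkin feedback for $f$. Then, for every $N$, $\alpha$ and initial law, every solution of \eqref{eq:cbo}--\eqref{eq:gibbs}, with or without the switches \eqref{eq:switch}, satisfies
\[
\liminf_{T\to\infty}\Big(\frac1T\int_0^T\E W_2^2(\rho_t^N,\delta_{x^*})\,dt\Big)^{1/2}\ge\frac{\beta a_*}{\beta a_*+\theta}\,c_s\,n^{-(s-1)/d},
\]
where $a_*=\sqrt{\mu^2/4+2/\epsilon}-\mu/2$. The same holds for the mean-field dynamics.
\end{corollary}
\begin{proof}
By \cref{lem:affine}, $\beta u=-k(x-z)$ with $k\ge\beta a_*$. By \cref{prop:fool}, the feedback is active on the ball of radius $|z-x^*|$ about $x^*$. Apply \cref{thm:floor}(ii).
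\end{proof}

In particular, with fixed parameters and at most $2^d$ basis functions, the error is bounded below by a constant independent of $d$. These objectives have condition number at most $3$, and the convergence theory of \cite{fkr} applies to them when the feedback is removed.

\subsection*{The consensus point}
One might accept a dispersed swarm and use only its consensus point. We study this under a condition on one coordinate, which we take to be the first. The case of the opposite sign follows by reflection.

\begin{assumption}
\label{ass:slab}
We have $u_1(x)=U(x_1)$ with $U>0$ on $(-\infty,x_1^*]$. There is $\ell>0$ such that $\beta_t^i=\beta$ whenever $|X_{t,1}^i-x_1^*|<\ell$.
\end{assumption}

This holds for the unswitched dynamics whenever $\beta u=-k(x-z)$ with $k>0$ and $z_1>x_1^*$. It holds for the switched dynamics on the second objective of \cref{prop:fool}. For $\kappa>0$ we write
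\[
b=\beta U(x_1^*),\qquad\delta_N=\frac{\kappa b}{\sigma^2\log N},\qquad R_t=\max_i|X_t^i-x^*|.
\]

\begin{theorem}
\label{thm:log}
Let $0<\kappa<3$. There are $C,\gamma,N_0>0$, depending only on $\kappa,\lambda,\sigma,\beta,U$ and $\ell$, such that the following holds. For every averaging swarm of $N\ge N_0$ particles that satisfies \cref{ass:slab}, and every $t_0\ge0$,
\[
\PP\Big(|v_{t,1}^i-x_1^*|\le\delta_N\text{ for all }i\text{ and all }t\in\big[t_0,\,t_0+C\log(N+R_{t_0})\big]\ \Big|\ \mathcal F_{t_0}\Big)\le N^{-\gamma}.
\]
\end{theorem}
\begin{proof}
See \cref{app:log}.
\end{proof}

No relation between $\lambda$ and $\sigma$ is needed. For $\kappa>3$ the conclusion fails, and the holding time can be a stretched exponential of $N$.

\begin{proposition}
\label{prop:converse}
Let $d=1$ and $\beta u=-k(x-z)$ with $k>0$ and $z>x^*$. If $\kappa>3$, there are $\gamma>0$ and averaging swarms of $N$ particles, with $\lambda_t^i\equiv\lambda$ and $\beta_t^i\equiv\beta$, such that, with probability tending to one as $N\to\infty$,
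\[
R_0\le N^3\qquad\text{and}\qquad|v_t^i-x^*|\le\delta_N\quad\text{for all }i\text{ and all }t\le\exp(N^\gamma).
\]
If $\kappa>3\pi/2$, one can also require $v_t^1=\dots=v_t^N$.
\end{proposition}
\begin{proof}
See \cref{app:converse}.
\end{proof}

These swarms again use the location of $x^*$. They show that \cref{thm:log} is sharp in its class, and we do not claim that the weights \eqref{eq:gibbs} perform as well.

For infinitely many particles, the temperature takes over the role of $N$. We call the feedback \emph{$k$-contractive}, with $k>0$, if
\begin{equation}
\label{eq:contract}
\beta\,(u(x)-u(y))\cdot(x-y)\le-k|x-y|^2\qquad\text{for all }x,y\in\R^d.
\end{equation}
Such a feedback has a unique zero, which we denote by $z$.

\begin{theorem}
\label{thm:mf}
Let $u$ be $k$-contractive and satisfy the first sentence of \cref{ass:slab}. Suppose that $\sigma^2<2(\lambda+k)$, and that $f$ is continuous with $f(x)-f(x^*)=O(|x-x^*|^2)$ near its global minimizer $x^*$. Then there are $c,\alpha_0>0$ such that, for $\alpha\ge\alpha_0$, every solution of the unswitched mean-field dynamics satisfies
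\[
\limsup_{t\to\infty}|v_\alpha(\rho_t)-x^*|\ge c\,\alpha^{-1/3}.
\]
\end{theorem}
\begin{proof}
See \cref{app:mf}.
\end{proof}

\subsection*{The limit of the particle system}
For the unswitched system with finitely many particles we can say where the swarm goes. In the setting of the next theorem, it ends up correcting none of the error.

\begin{theorem}
\label{thm:limit}
Consider \eqref{eq:cbo} with a $k$-contractive feedback.
\begin{enumerate}[label=(\roman*)]
\item Let $v_t$ be given by \eqref{eq:gibbs}, with $f$ continuous, $0<\alpha<\infty$ and $N$ arbitrary. If $\sigma^2<2(\lambda+k)$, then almost surely either all particles converge to $z$ exponentially fast, or $\max_i|X_t^i|\to\infty$. If moreover $\sigma^2<\lambda+k/2$ and $f(x)/|x|^2$ has a finite positive limit as $|x|\to\infty$, the first alternative holds almost surely.
\item Let $\beta u=-k(x-z)$, and let $v_t$ be any progressively measurable point of the convex hull of the particles. If
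\begin{equation}
\label{eq:smallN}
\lambda+k>\sigma^2\min\Big\{\tfrac34\big(3+\sqrt N\big),\ 4(1+\log N)\Big\},
\end{equation}
then $\E W_2^2(\rho_t^N,\delta_z)\le Ce^{-\gamma t}\,\E W_2^2(\rho_0^N,\delta_z)$, with $C,\gamma>0$ depending only on $\lambda,k,\sigma$ and $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \cref{app:limit}.
\end{proof}

\section{A benchmark problem}
\label{sec:benchmark}
We evaluate the results for the Rastrigin function
\[
f_R(x)=10(d+1)+\sum_{j=1}^d\big(x_j^2-10\cos2\pi x_j\big).
\]
We use a quadratic basis ($M=2$ or $J=2$), the unswitched dynamics \eqref{eq:cbo}, and the parameters of \cite[Section~4]{hhkk}: $\epsilon=\mu=0.1$, $\lambda=\beta=1$ and $\sigma=0.7$. For $N=50$, the right-hand side of \eqref{eq:smallN} is less than $3.71$. On $[-2,2]$, the projections of $\cos2\pi x$ and $\sin2\pi x$ onto the quadratics are
\[
\frac{45}{128\pi^2}\Big(x^2-\frac43\Big)\qquad\text{and}\qquad-\frac3{8\pi}\,x .
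\]

\subsection{The centred function}
For $f=f_R$, \cref{lem:affine} applies with $z=0$ and $q=1-225/(64\pi^2)$, so $k>3.53$. Since $f_R$ is even and $\Omega$ is centred at its minimizer, $z$ coincides with $x^*$. By \cref{thm:limit}(ii), a swarm of $50$ particles converges exponentially to $x^*$ from any initial law, at a rate independent of $d$. However, the same estimate holds if the weights are computed from any other objective. For these dynamics, convergence to the exact minimizer therefore says nothing about the ability of the particles to correct the feedback.

\subsection{A translated function}
Now let $f(x)=f_R(x-x^*)$ with $x^*=(\frac14,\dots,\frac14)$. Each cosine becomes $\sin2\pi x_j$, so
\[
\fa=|x-z|^2+q_0,\qquad z_j=\frac14-\frac{15}{8\pi},\qquad k>4.42.
\]
By \cref{thm:limit}(i), for every $N$, every $\alpha$ and every initial law,
\[
W_2^2(\rho_t^N,\delta_{x^*})\longrightarrow\Big(\frac{15}{8\pi}\Big)^2d\approx0.356\,d\qquad\text{almost surely}.
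\]
This includes a swarm that starts at $x^*$. By \cref{thm:floor}(ii), no other choice of consensus points can bring the long-time average of the expected squared error below $0.166\,d$.

In this example $f(x^*)<\fa(x^*)$, so the safeguard \eqref{eq:switch} would turn the feedback off near $x^*$, and our lower bounds would not apply. The examples for the switched dynamics are those of \cref{prop:fool}.

\section{Conclusions}
When a Lipschitz feedback remains active near the minimizer with a fixed gain, its value at the minimizer limits the sustained accuracy of controlled-CBO. More particles or a lower temperature do not remove the floor on the Wasserstein error, and the switches \eqref{eq:switch} do not remove it in the worst case. A method that avoids these bounds must let the control vanish at consensus, for instance through a decreasing gain or by using $u(X_t^i)-u(v_t)$, or must change the noise. We have not analysed such variants.

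Our bounds do not concern time discretizations, or the best point visited along a trajectory. Two questions remain open. The first is the exact constant in \cref{thm:log} for a common consensus point, which lies between $3$ and $3\pi/2$. The second is whether the exponent in \cref{thm:mf} is attained, or whether the mean-field dynamics also converges to the zero of the feedback.

\appendix

\section{Proof of \texorpdfstring{\cref{thm:floor}}{the Wasserstein bound}}
\label{app:floor}
It is enough to treat one particle, so we drop the index $i$. Put
\[
B=\beta u(x^*),\qquad\xi=\frac B{\theta+L},\qquad K=\theta+2L,
\]
and write $e=X-x^*$, $Y=e+\xi$, $w=X-v$ and $g=\beta_tu(X)$. By It\^o's formula, the drift of $|Y|^2$ is
\begin{equation}
\label{eq:square}
\sigma^2|w|^2-2\lambda_tY\cdot w+2Y\cdot g\ \ge\ -\theta|Y|^2+2Y\cdot g.
\end{equation}
We claim that, in both cases of the theorem,
\begin{equation}
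\label{eq:pointwise}
-\theta|Y|^2+2Y\cdot g\ge K(\mathcal E^2-|e|^2)\qquad\text{and}\qquad|\xi|^2\le2\mathcal E^2.
\end{equation}

\textbf{Lipschitz feedback.} We have $|\beta u(X)-B|\le L|e|$. If $\beta_t<\beta$, then $|e|\ge\varrho$, so also $|0-B|\le L|e|$. By convexity, $|g-B|\le L|e|$ in all cases. Hence $2Y\cdot g\ge2Y\cdot B-L|Y|^2-L|e|^2$, and
\[
-\theta|Y|^2+2Y\cdot g\ge(\theta+L)\big(2Y\cdot\xi-|Y|^2\big)-L|e|^2=(\theta+L)|\xi|^2-K|e|^2.
\]
Since $K\mathcal E^2=(\theta+L)|\xi|^2$, this proves \eqref{eq:pointwise}.

\textbf{Affine feedback.} Now $\beta u(X)=B-ke$, $\xi=\frac k{k+\theta}(z-x^*)$ and $\mathcal E=|\xi|$. The quantity
\[
Y\cdot\beta u(X)=-k\big(X-(x^*-\xi)\big)\cdot(X-z)
\]
is positive only in the open ball with diameter $[x^*-\xi,z]$. That ball lies in $\{|x-x^*|<\varrho\}$, where $\beta_t=\beta$. So $Y\cdot g\ge Y\cdot(B-ke)$ everywhere, and \eqref{eq:pointwise} follows from the identity
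\[
-\theta|e+\xi|^2+2(e+\xi)\cdot\big((\theta+k)\xi-ke\big)=K\big(|\xi|^2-|e|^2\big).
\]

\textbf{Integration.} By \cref{def:swarm}, $\E\sup_{t\le T}|X_t|^2$ and $\E\int_0^T|w_t|^2dt$ are finite for all $T$. The stochastic integral in $d|Y|^2$ is therefore a martingale, by the Burkholder--Davis--Gundy inequality. Let $I(t)=\int_{t_0}^{t_0+t}\E|e_{t'}|^2dt'$. From \eqref{eq:square} and \eqref{eq:pointwise},
\[
2I'(t)+4\mathcal E^2\ge\E|Y_{t_0+t}|^2\ge K\big(\mathcal E^2t-I(t)\big).
\]
The function $I_0(t)=\mathcal E^2(t-6/K)$ satisfies $2I_0'+4\mathcal E^2=K(\mathcal E^2t-I_0)$ and $I_0(0)\le I(0)$. Hence $I\ge I_0$, which is \eqref{eq:floor}.

\textbf{Optimality.} In the affine case take $\lambda_t=\lambda$, $\beta_t=\beta$ and $v=X-(\lambda/\sigma^2)Y$. Then \eqref{eq:swarm} is a linear SDE, and $\E Y_t$ converges at rate $\theta+k$. Equality holds in \eqref{eq:square} and in the first part of \eqref{eq:pointwise}, so
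\[
\frac d{dt}\E|Y_t|^2=K\big(|\xi|^2-\E|e_t|^2\big)=K\big(2\xi\cdot\E Y_t-\E|Y_t|^2\big).
\]
This is a stable linear equation for $\E|Y_t|^2$ with a convergent source. Its right-hand side therefore tends to zero, that is, $\E|e_t|^2\to|\xi|^2$.

\section{Bounds for the consensus point}
We translate so that $x^*=0$.

\subsection{A test function}
Let \cref{ass:slab} hold. Fix $\eta\in(0,b/4)$ and put $A=2(b-4\eta)/\sigma^2$. Choose $r>0$ so small that
\[
2r<\ell,\qquad r\le A,\qquad2(\lambda+\sigma^2)r\le\eta,\qquad\beta U\ge b-\eta\ \text{ on }[-2r,2r].
\]

\begin{lemma}
\label{lem:test}
There are $c,C>0$ such that, for every $0<\delta\le\min\{r/3,\eta/2\}$, there is a nonincreasing function $\phi\ge0$, of class $C^1$ and piecewise $C^2$, with
\begin{equation}
\label{eq:values}
\phi(-\delta)=1,\qquad\phi(\delta)=e^{-A/\delta},\qquad\phi(y)\le Ce^{A/(2\delta)}(1+|y|)^{1/2},
\end{equation}
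and with the following property. Let $|w-y|\le\delta$ and $\lambda'\in[0,\lambda]$. Suppose that $g\ge b-2\eta$ if $|y|\le r$, and that $g\ge0$ if $y<-r$. Then, for either one-sided value of $\phi''(y)$,
\begin{equation}
\label{eq:test}
\frac{\sigma^2}2w^2\phi''(y)+(g-\lambda'w)\phi'(y)\le-c\,\phi(y)+Ce^{-3A/(2\delta)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $m(y)=|y|+\delta$, so that $|w|\le m$. On $[-r,r]$ we have $m\le2r\le2A$, and hence $1/(2m)\le A/m^2$. Define
\[
p=(1-\chi)\frac1{2m}+\chi\frac A{m^2},\qquad\phi_0(y)=\exp\Big(-\int_{-\delta}^yp\Big),
\]
where $\chi$ is $0$ on $(-\infty,-r]$, $1$ on $[-r/2,\infty)$, and affine in between. For $y\ge0$,
\begin{equation}
\label{eq:phi0}
\phi_0(y)=\exp\Big(-\frac{3A}{2\delta}+\frac A{y+\delta}\Big).
\end{equation}
Let $\phi$ be the product of $\phi_0$ with a fixed smooth nonincreasing cutoff that equals $1$ on $(-\infty,r/2]$ and $0$ on $[r,\infty)$. Then \eqref{eq:values} holds, since $\int_{-\infty}^{-\delta}A/m^2=A/(2\delta)$.

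For $y\le r/2$, the left-hand side of \eqref{eq:test} divided by $\phi$ equals
\begin{equation}
\label{eq:quot}
\frac{\sigma^2}2w^2(p^2-p')+(\lambda'w-g)p.
\end{equation}
If $y\le-r$, then $p^2-p'=-1/(4m^2)$, $w\le-m/2$ and $g\ge0$. So \eqref{eq:quot} is at most $-\sigma^2/32$.

If $-r\le y\le r/2$, then $1/(4r)\le p\le A/m^2$. Also $-p'\le2p/m$, because $p$ is nondecreasing for $y<0$ and equals $A/m^2$ for $y>0$. So \eqref{eq:quot} is at most
\[
p\,\big[(b-4\eta)+(\sigma^2+\lambda)m-(b-2\eta)\big]\le-\eta p\le-\eta/(4r).
\]

On $[r/2,r]$, the functions $\phi,\phi',\phi''$ are $O(e^{-3A/(2\delta)})$ by \eqref{eq:phi0}, while $|w|\le2r$ and $g\phi'\le0$. For $y\ge r$ we have $\phi=0$. This proves \eqref{eq:test}.
\end{proof}

It\^o's formula applies to such a function, by the It\^o--Tanaka and occupation time formulas \cite[Section~3.7]{ks}.

\subsection{Proof of \texorpdfstring{\cref{thm:log}}{the logarithmic bound}}
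\label{app:log}
Choose $\eta$ so small that $3(b-4\eta)/(\kappa b)=1+2\gamma$ with $\gamma>0$. For large $N$, \cref{lem:test} applies with $\delta=\delta_N$, and
\[
e^{-3A/(2\delta)}=N^{-1-2\gamma}.
\]
We shift time so that $t_0=0$, and we condition on $\mathcal F_0$ throughout. Let $T\ge0$ be $\mathcal F_0$-measurable, and let $\mathcal H$ be the event that $|v_{t,1}^i|\le\delta$ for all $i$ and all $t\le T+1$.

We use a frame that is at rest until time $T$ and then moves by $2\delta$ in unit time. Put
\[
\zeta(t)=2\delta\,(t-T)_+,\qquad Y_t^i=X_{t,1}^i-\zeta(t),\qquad F_t=\sum_{i=1}^N\phi(Y_t^i).
\]
Let $\tau_1$ be the first time at which some $|v_{t,1}^i|$ exceeds $\delta$. Let $\tau_2$ be the first time $t\ge T$ at which $\min_iY_t^i\le-\delta$. Set $\tau=\min\{\tau_1,\tau_2,T+1\}$.

We check the hypotheses of \eqref{eq:test} for $t<\tau$, with
\[
y=Y_t^i,\qquad w=X_{t,1}^i-v_{t,1}^i,\qquad\lambda'=\lambda_t^i,\qquad g=\beta_t^iU(X_{t,1}^i)-\zeta'(t).
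\]
First, $y-w=v_{t,1}^i-\zeta(t)\le\delta$. For $t<T$ this quantity is at least $-\delta$ because $t<\tau_1$. For $t\ge T$ it is at least $\min_lY_t^l>-\delta$, because the swarm is averaging. Next, if $|y|\le r$, then $|X_{t,1}^i|\le2r$, so $g\ge b-\eta-2\delta\ge b-2\eta$. Finally, $y<-r$ is possible only for $t<T$, and then $g\ge0$.

Thus, up to time $\tau$, the drift of $F_t$ is at most $-cF_t+CN^{-2\gamma}$. Localization and Fatou's lemma give
\[
\E\big[e^{c\tau}F_\tau\mid\mathcal F_0\big]\le F_0+\frac Cc\,e^{c(T+1)}N^{-2\gamma}.
\]
On $\mathcal H$ we have $\tau_1\ge T+1$. Moreover $\min_iX_{T+1,1}^i\le v_{T+1,1}^1\le\delta$, so $\min_iY_{T+1}^i\le-\delta$. Hence, on $\mathcal H$, $\tau=\tau_2\ge T$ and $F_\tau\ge\phi(-\delta)=1$. It follows that
\[
\PP(\mathcal H\mid\mathcal F_0)\le e^{-cT}F_0+C'N^{-2\gamma}.
\]
By \eqref{eq:values}, $F_0\le(N+R_0)^{C''}$. With $T=c^{-1}(C''+2\gamma)\log(N+R_0)$, the right-hand side is at most $(1+C')N^{-2\gamma}\le N^{-\gamma}$ for large $N$. Since $T+1$ is at most a constant multiple of $\log(N+R_0)$, the theorem follows.

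\subsection{Proof of \texorpdfstring{\cref{prop:converse}}{the converse}}
\label{app:converse}
Here $\beta u(y)=b-ky$. Write $\delta=\delta_N$ and $\sgn0=1$. We consider the scalar diffusion
\begin{equation}
\label{eq:aux}
dY=(b-h(Y))\,dt+\sigma m(Y)\,d\widetilde W
\end{equation}
in two cases:
\[
\begin{array}{llll}
\text{(I)}&m(y)=|y|+\delta,&h(y)=ky+\lambda\sgn(y)\,m(y),&\kappa_0=3;\\[2pt]
\text{(II)}&m(y)=\sqrt{y^2+\delta^2},&h(y)=(k+\lambda)y,&\kappa_0=3\pi/2.
\end{array}
\]
In both cases $0\le\sgn(y)h(y)\le(k+\lambda)m(y)$ and $\int_{-\delta}^\infty m^{-2}=\kappa_0/(2\delta)$. The diffusion is nondegenerate and does not explode. Its speed density is proportional to
\[
\varpi(y)=\frac1{m(y)^2}\exp\Big(-\frac{2b}{\sigma^2}\int_y^\infty\frac1{m^2}-\frac2{\sigma^2}\int_0^y\frac h{m^2}\Big)\le\frac1{m(y)^2}.
\]
So $Z=\int\varpi\le\pi/\delta$, the scale density $1/(m^2\varpi)$ is at least one, and $\varpi/Z$ is an invariant probability density; see \cite[Section~5.5]{ks}.

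\textbf{The convex hull of independent copies.} Let $\kappa>\kappa_0$, and choose $\eta\in(0,1)$ with $2\gamma:=1-(\kappa_0+4\eta)/\kappa>0$. On the two intervals $\pm[(1+\eta)\delta,(1+2\eta)\delta]$ we have
\[
m\le4\delta,\qquad\int_0^y\frac h{m^2}\le3(k+\lambda),\qquad\int_y^\infty\frac1{m^2}\le\frac{\kappa_0+4\eta}{2\delta}.
\]
The integral of $\varpi$ over either interval is therefore at least $c\,\delta^{-1}N^{-1+2\gamma}$. Hence each interval has invariant probability at least $c'N^{-1+2\gamma}$, and $Z\ge1/N$ for large $N$.

On $[-4\delta,4\delta]$, the drift in \eqref{eq:aux} is $O(1)$ and the diffusion coefficient is $O(\delta)$. By Doob's inequality, for large $N$, a path started in one of the two intervals moves by less than $\eta\delta$ during a time $\delta^2$ with probability at least $1/2$.

Take $N$ independent stationary solutions $Y^i$ of \eqref{eq:aux}, and fix a time interval of length $\delta^2$. The probability that none of them stays below $-\delta$ throughout this interval is at most $\exp(-c'N^{2\gamma}/2)$. The same holds for staying above $\delta$. Also $\PP(|Y_0^i|>N^3)\le2/(ZN^3)\le2N^{-2}$. With $T=\exp(N^\gamma)$, a union bound shows that the event
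\begin{equation}
\label{eq:hull}
\max_i|Y_0^i|<N^3,\qquad\min_iY_t^i<-\delta\quad\text{and}\quad\max_iY_t^i>\delta\quad\text{for all }t\in[0,T]
\end{equation}
has probability tending to one.

\textbf{Individual consensus points.} In case (I), put $X^i=Y^i$, $v_t^i=-\delta\sgn(Y_t^i)$ and $dW^i=\sgn(Y_t^i)\,d\widetilde W^i$. Then $X^i-v^i=\sgn(Y^i)m(Y^i)$, so \eqref{eq:swarm} holds with $\lambda_t^i=\lambda$ and $\beta_t^i=\beta$. From the first time at which $[-\delta,\delta]$ is not in the interior of the convex hull of the particles, continue instead with the arithmetic mean as the consensus point. The resulting swarm is averaging, and on the event \eqref{eq:hull} it has the required properties.

\textbf{A common consensus point.} Fix $N$, and draw the initial positions independently from the invariant law of case (II). Let $v_t$ alternate between $\delta$ and $-\delta$ at the multiples of $1/j$. Since $v_t^2=\delta^2$, the drift and the squared diffusion coefficient of each particle are
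\[
b-(k+\lambda)y+\lambda v_t\qquad\text{and}\qquad\sigma^2(y^2+\delta^2-2yv_t).
\]
The laws of the particle paths in $C([0,T];\R^N)$ are tight as $j\to\infty$, by the linear growth of the coefficients. Moreover, $\int_0^tv_{t'}\psi(t')\,dt'\to0$ uniformly for $\psi$ in compact subsets of $C([0,T])$. Every limit law therefore solves the martingale problem for $N$ independent copies of \eqref{eq:aux} in case (II), which is well posed. The event \eqref{eq:hull} is open in path space. For large $j$, its probability is thus at least its limit probability minus $1/N$. We pass to the arithmetic mean as before if the hull condition fails. This completes the proof.

\subsection{Proof of \texorpdfstring{\cref{thm:mf}}{the mean-field bound}}
\label{app:mf}
Normalize $f(0)=0$, and fix $\eta=b/8$ in \cref{lem:test}. Let $h=\alpha^{-1/3}\le1$ and $\delta=c_0h$, where $c_0\in(0,1]$ is chosen below. Suppose that $v_t=v_\alpha(\rho_t)$ satisfies $|v_t|\le\delta/2$ for all large $t$. We derive a contradiction for large $\alpha$. The constants $C$ below do not depend on $\alpha$, $c_0$ or the initial law.

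By \eqref{eq:contract}, the drift of $|X_t|^2$ is then at most
\begin{equation}
\label{eq:mfdrift}
-(2\lambda+2k-\sigma^2)|X_t|^2+C|X_t|+C\delta^2.
\end{equation}
So $\E|X_t|^2\le C$ for large $t$.

\textbf{Little mass lies below $\delta$.} \Cref{lem:test} gives $\E\phi(X_{t,1})\le Ce^{-3A/(2\delta)}$ for large $t$. Since $\phi(\delta)=e^{-A/\delta}$, we obtain $\PP(X_{t,1}\le\delta)\le Ce^{-A/(2\delta)}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:below}
\E(\delta-X_{t,1})_+\le Ce^{-A/(4\delta)}.
\end{equation}

\textbf{The total weight is not too small.} Fix a large $t$. For $t'\in[t-1,t]$, put $\nu(t')=h+t-t'$. By Girsanov's theorem, there is a measure $\QQ$ under which every coordinate of $W$ has drift $-2/(\sigma\nu)$ on this interval. Its density has second moment
\[
\exp\Big(\frac{4d}{\sigma^2}\int_{t-1}^t\nu^{-2}\Big)\le\exp\Big(\frac{4d}{\sigma^2h}\Big).
\]
Under $\QQ$, the process $X$ has the additional drift $-(2/\nu)(X-v)$, with the same deterministic function $v$. Let $y(t')=\E^{\QQ}|X_{t'}|^2$. By \eqref{eq:mfdrift} and $\delta\le\nu\le2$,
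\[
y'\le-\frac4\nu\,y+C\sqrt y+C\nu\le-\frac3\nu\,y+C\nu.
\]
Hence $(y\nu^{-3})'\le C\nu^{-2}$. Since $y(t-1)\le C$, this gives $y(t)\le C_1^2h^2$ for a constant $C_1$. Thus $\QQ(|X_t|\le2C_1h)\ge3/4$. By the Cauchy--Schwarz inequality, $\PP(|X_t|\le2C_1h)\ge\frac12e^{-4d/(\sigma^2h)}$. On this event $\alpha f(X_t)\le C\alpha h^2=C/h$ for large $\alpha$. Therefore
\begin{equation}
\label{eq:weight}
\E e^{-\alpha f(X_t)}\ge e^{-C_2/h},
\end{equation}
where $C_2$ is independent of $c_0$.

\textbf{Conclusion.} Since $e^{-\alpha f}\le1$, the bounds \eqref{eq:below} and \eqref{eq:weight} yield
\[
v_{t,1}\ge\delta-\frac{\E(\delta-X_{t,1})_+}{\E e^{-\alpha f(X_t)}}\ge\delta-C\exp\Big(\frac{C_2-A/(4c_0)}h\Big).
\]
Choose $c_0$ with $A/(4c_0)\ge C_2+1$. Then $v_{t,1}>\delta/2$ for large $\alpha$, which is a contradiction. The theorem holds with $c=c_0/2$.

\section{Proof of \texorpdfstring{\cref{thm:limit}}{the limit theorem}}
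\label{app:limit}
Translate so that $z=0$. Let $\bar X$ be the arithmetic mean of the particles, and put
\[
Q=\frac1N\sum_i|X^i|^2,\qquad S=\frac1N\sum_i|X^i-\bar X|^2,\qquad D=\frac1N\sum_i|X^i-v|^2=S+|v-\bar X|^2.
\]
We write $\mathcal L$ for the drift given by It\^o's formula. Since $v$ lies in the convex hull of the particles, $|v-\bar X|^2\le NS$. By \eqref{eq:contract} and Young's inequality,
\begin{align}
\mathcal LS&\le-2(\lambda+k)S+\sigma^2D,\label{eq:LS}\\
\mathcal LQ&\le-2kQ-2\lambda\big(S+\bar X\cdot(\bar X-v)\big)+\sigma^2D\le-kQ+C_1S,\label{eq:LQ}
\end{align}
where $C_1=\sigma^2(1+N)+N\lambda^2/k$. Suppose that $\eta>0$ satisfies $\gamma_1:=2(\lambda+k)-\sigma^2(1+\eta)>0$. Put $G=Q+(2C_1/\gamma_1)S$ and $\gamma=\min\{k,\gamma_1/2\}$. Then $Q\le G\le CQ$, and
\begin{equation}
\label{eq:LG}
\mathcal LG\le-\gamma G\qquad\text{whenever}\quad|v-\bar X|^2\le\eta S.
\end{equation}

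\subsection{Part (i)}
Fix such an $\eta$, and let $\mathcal C$ be the event $\sup_te^{\gamma t}Q_t<\infty$.

\textbf{Local attraction.} Let $\omega_i$ be the normalized weights in \eqref{eq:gibbs}. Then $v-\bar X=\sum_i(\omega_i-1/N)(X^i-\bar X)$, so
\[
|v-\bar X|^2\le\max_i|N\omega_i-1|^2\,S.
\]
By continuity of $f$, there is $g_0>0$ such that the condition in \eqref{eq:LG} holds whenever $G\le g_0$. Suppose that $G_{t_0}\le g_0/2$. The process $e^{\gamma(t-t_0)}G_t$, $t\ge t_0$, stopped when $G$ reaches $g_0$, is a nonnegative supermartingale. It is almost surely bounded, and $G$ reaches $g_0$ with conditional probability at most $1/2$. Hence $\PP(\mathcal C\mid\mathcal F_{t_0})\ge1/2$ on $\{G_{t_0}\le g_0/2\}$.

\textbf{Reaching the attracting region.} Choose $\lambda'\ge\lambda$ with $2(\lambda'+k)>\sigma^2(1+N)$. Let $\QQ$ be the measure under which all $Nd$ Wiener coordinates have the constant drift $-(\lambda'-\lambda)/\sigma$ on $[t_0,t_0+T]$. Under $\QQ$, the particles solve \eqref{eq:cbo} on this interval with $\lambda'$ in place of $\lambda$. For that system, \eqref{eq:LG} applies with $\eta=N$, so it holds everywhere. Thus
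\[
\E^{\QQ}[Q_{t_0+T}\mid\mathcal F_{t_0}]\le C'e^{-\gamma'T}Q_{t_0}
\]
for some $C',\gamma'>0$. Given $R$, choose $T$ so large that $\QQ(G_{t_0+T}\le g_0/2\mid\mathcal F_{t_0})\ge1/2$ on $\{Q_{t_0}\le R\}$. By the Cauchy--Schwarz inequality, the same event has conditional $\PP$-probability at least
\[
\tfrac14\exp\big(-Nd(\lambda'-\lambda)^2T/\sigma^2\big).
\]
Together with local attraction, this gives $\PP(\mathcal C\mid\mathcal F_{t_0})\ge p_R>0$ on $\{Q_{t_0}\le R\}$, with $p_R$ independent of $t_0$.

By L\'evy's zero--one law, $\PP(\mathcal C\mid\mathcal F_{t_0})\to\mathbf 1_{\mathcal C}$ almost surely as $t_0\to\infty$ through the rationals. Since $Q$ is continuous, $\mathcal C$ occurs almost surely on $\{\liminf_tQ_t<\infty\}$. This is the stated alternative.

\textbf{No escape.} The weights $\omega_i$ decrease with $f(X^i)$, so $\sum_i\omega_if(X^i)\le\frac1N\sum_if(X^i)$. If $f(x)/|x|^2$ has a finite positive limit, it follows that, for every $\eta'>0$,
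\[
|v|^2\le\sum_i\omega_i|X^i|^2\le(1+\eta')Q+C_{\eta'}.
\]
We have $2\big(S+\bar X\cdot(\bar X-v)\big)=Q+D-|v|^2$ and $D\le2Q+2|v|^2$. So the first inequality in \eqref{eq:LQ} gives
\begin{align*}
\mathcal LQ&\le-2kQ+\lambda(|v|^2-Q)+(\sigma^2-\lambda)D\\
&\le-\big(2k-4(\sigma^2-\lambda)_+-C\eta'\big)Q+C'_{\eta'}.
\end{align*}
If $\sigma^2<\lambda+k/2$, the bracket is positive for small $\eta'$. Then $\sup_t\E Q_t<\infty$, and Fatou's lemma gives $\liminf_tQ_t<\infty$ almost surely.

\subsection{Part (ii)}
Fix a coordinate, and let $x\in\R^N$ collect that coordinate of the $N$ particles. For an even integer $p\ge4$, put
\[
H(x)=\min_{c\in\R}\sum_i(x_i-c)^p.
\]
Let $c(x)$ be the minimizer and $y_i=x_i-c(x)$, so that $\sum_iy_i^{p-1}=0$. By the implicit function theorem, $H$ is smooth away from the constant vectors. It is invariant under adding a constant vector and homogeneous of degree $p$, so it is $C^2$ everywhere. Comparison with the sum in which $c$ is frozen gives
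\[
\partial_iH=p\,y_i^{p-1},\qquad\partial_{ii}H\le p(p-1)y_i^{p-2}.
\]

The drift of $x_i$ is $-(\lambda+k)y_i$ plus a term independent of $i$. Write the chosen coordinate of $v$ as $c(x)+\nu$, so that $|\nu|\le\max_i|y_i|$. Using $\sum_iy_i^{p-1}=0$ in both the first and the second order terms, we obtain
\[
\mathcal LH\le-p(\lambda+k)H+\frac{\sigma^2}2p(p-1)\Big(H+\nu^2\sum_iy_i^{p-2}\Big).
\]
By H\"older's inequality, $\nu^2\sum_iy_i^{p-2}\le\Lambda H$ with $\Lambda=N^{2/p}$. For $p=4$ we may take $\Lambda=(1+\sqrt N)/2$, which is the maximum of the quadratic form $t_1\sum_it_i$ on the unit sphere of $\R^N$. Thus $\mathcal LH\le-p\gamma_0H$, where
\[
\gamma_0=\lambda+k-\frac{p-1}2(1+\Lambda)\sigma^2.
\]
For $p=4$, the coefficient of $\sigma^2$ is $\frac34(3+\sqrt N)$. For the least even $p\ge\max\{4,2\log N\}$, it is at most $4(1+\log N)$. So \eqref{eq:smallN} gives $\gamma_0>0$ for one of these choices.

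By Jensen's inequality, $\E[H_t^{2/p}\mid\mathcal F_0]\le e^{-2\gamma_0t}H_0^{2/p}$. The quantity $H^{2/p}$ lies between the empirical variance of $x$ and $N$ times that variance. Summing over the coordinates, we find $\E S_t\le Ne^{-2\gamma_0t}\,\E Q_0$. Inserting this in \eqref{eq:LQ} and applying Gr\"onwall's inequality proves the claim for any $0<\gamma<\min\{k,2\gamma_0\}$.

\end{document}
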